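# Nearly Tight Monotone Depth Bounds for Parallel Nucleus Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the span of $(r,s)$ nucleus decomposition can be reduced by spending more work. On graphs with $n$ vertices and arboricity $\alpha$, the algorithm of Shi, Dhulipala and Shun has worst-case span $O(n\alpha^{r-1}\log n+\log^2 n)$. We prove unconditionally that this is optimal up to polylogarithmic factors for polynomial-size *monotone circuits*, for all constants $r<s$ and all $\alpha=n^{\Omega(1)}$. This model expresses the recurrences behind both peeling and the local update method.

More generally, for $n\le S\le 2^{\alpha^{1/11}}$, a monotone circuit of size $S$ needs worst-case depth $\Omega(n\alpha^{r-1}/\log^{10r}S)$ to decide whether one given $r$-clique has core number at least 3. Conversely, every $S$ above a fixed polynomial allows depth $O(1+n\alpha^{r-1}\log n/\log S)$. For $r\ge3$ and polynomial size, the required depth is polynomially larger than the number of edges.

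## 1 Introduction

The nucleus decomposition of Sarıyüce et al. [17] ranks the $r$-cliques of a graph by how well they are supported by $s$-cliques. Shi, Dhulipala and Shun [19] compute it in $O(\rho\log n+\log^2n)$ span with high probability, where $\rho$ is the number of peeling rounds. Their bound on $\rho$ is the number of $r$-cliques, $O(m\alpha^{r-2})=O(n\alpha^{r-1})$, which allows for only one clique being removed per round.

A graph with many peeling rounds would not show that this span is necessary. A long chain of dependencies can often be shortened by pointer jumping or repeated squaring. There is also a specific reason to hope for an improvement: when $r\ge3$, the bound exceeds the number $m$ of input bits, and every monotone function of $m$ bits has a monotone circuit of fan-in two and depth $O(m)$.

We show that no monotone method of reasonable size achieves a polynomial improvement. The restriction to monotone methods fits the problem, since core numbers can only grow when edges are added. The model includes peeling, the local updates of Sarıyüce et al. [18], Boolean matrix powering, and their combinations. We prove nothing about non-monotone algorithms. The same bound for general circuits would separate P from NC.

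The proof has two parts. We first define a problem about registers that hold counters, in which a small circuit is forced to follow the counter one increment at a time. We then store a counter in an $r$-clique, with one vertex for each group of digits. Both parts may lose only polylogarithmic factors, because the counter must take almost as many values as the graph has $r$-cliques.

Our results, for constants $1\le r<s$ and $\gamma\in(0,1]$, are as follows.

- **A lower bound (Theorem 5.4).** For $n^\gamma\le\alpha\le n$ and $n\le S\le2^{\alpha^{1/11}}$, monotone circuits of size $S$ need worst-case depth $\Omega(n\alpha^{r-1}/\log^{10r}S)$ to test one core number against 3.
- **An upper bound (Theorem 6.1).** Size $n^{O(\tau)}$ suffices for depth $O(1+n\alpha^{r-1}/\tau)$. A loss that is polynomial in $\log S$ is therefore unavoidable in the lower bound.
- **The dense case.** On all $n$-vertex graphs, the optimal depth at large enough polynomial size is $n^r$ up to polylogarithmic factors. For $0<\varepsilon\le1$, monotone depth $n^{r-\varepsilon}$ requires size greater than $2^{n^{\varepsilon/(11r)}}$.

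## 2 Related Work

Anderson and Mayr [1] proved that the $k$-core problem is P-complete for $k\ge3$. This conditionally excludes polylogarithmic span, but it gives no exponent. For $r=1$, there are also examples with linearly many peeling rounds [8], and lower bounds in streaming [2] and distributed models [4]. For general $(r,s)$, Shi et al. [20] obtain polylogarithmic span for a $(\binom sr+\varepsilon)$-approximation. Their exact algorithm still depends on $\rho$.

Classical monotone depth bounds use communication complexity [12]. They give depth $\Omega(n)$ for matching on $n$ vertices [15], and nearly linear depth for some functions with small monotone circuits [14, 6]. This method cannot give a bound above the number of input bits.

Bounds beyond that point are called *supercritical*, and two papers on them are closest to ours. Göös, Maystre, Risse and Sokolov [10] give a function with quasipolynomial-size monotone circuits that needs exponential size at polynomial depth. De Rezende, Fleming, Janett, Nordström and Pang [5] give an $M$-variable function with monotone circuits of polynomial size $S_0$ that needs depth $M^{2.4}$ at size $S_0^{1.4}$. Both functions were designed for their trade-offs. We treat an existing graph problem, and our bound meets the depth of its standard algorithm up to polylogarithmic factors.

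Like [5, 10], we combine an adversary argument with lifting. Section 4 follows the DAG-like lifting method of Garg, Göös, Kamath and Sokolov [9], its sunflower version by Lovett et al. [13], and the large-alphabet version by de Rezende and Vinyals [7]. In particular, Lemma 4.3 is a variant of their full range lemma. We need a gadget built from permutations and only polylogarithmic overhead, so we give the whole proof.

The counter problem is an instance of the local search principle [11]. Berkholz [3] used a counter stored in a tuple to slow down local consistency algorithms. Simulating gates by degree-3 peeling is the idea of [1].

## 3 Preliminaries

**Graph Notation and Definitions.** The integers $1\le r<s$ are constants, logarithms are base 2, and $[N]=\{1,\dots,N\}$. A family of $s$-cliques is ***$c$-supported*** if every $r$-clique that lies in one member lies in at least $c$ members. The ***core number*** of an $r$-clique $R$ is the largest $c$ such that $R$ lies in a member of a $c$-supported family, or 0 if $R$ is in no $s$-clique. This is the number that the algorithm of [19] computes.

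If the vertices can be ordered so that each has at most $\alpha$ later neighbors, then the arboricity is at most $\alpha$. A graph of arboricity at most $\alpha$ has $O(n\alpha^{r-1})$ $r$-cliques.

**Model of Computation.** A ***monotone circuit*** is a directed acyclic graph whose sources are variables or constants and whose other nodes are AND and OR gates of unbounded fan-in. Its ***size*** is its number of nodes, and its ***depth*** is the length of its longest path. These play the roles of work and span.

Let $R$ be an $r$-clique of a graph $G$. A circuit with one variable per edge of $G$ ***decides $R$ in $G$*** if, on every spanning subgraph $H$ of $G$, it outputs 1 exactly when $R$ is a clique of $H$ with core number at least 3. The circuit may depend arbitrarily on $G$ and $R$. A lower bound for one such $G$ therefore applies to circuits for any class of graphs that contains the subgraphs of $G$.

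## 4 A Deep Counter Problem

Section 4.1 defines two sets of inputs. Section 4.2 shows that small monotone circuits separating them are deep.

### 4.1 Construction

**Counters.** Let $k$ be a constant and let $D_1,\dots,D_k\ge2$. Put $A=\prod_{i=1}^k\{0,\dots,D_i-1\}$. We identify $A$ with $\{0,\dots,|A|-1\}$ in mixed radix, with digit 1 the most significant. For $i,j\in[k]$, define

$$
E_{j,i}=\begin{cases}\{(b,b):0\le b<D_i\}& i<j,\\ \{(b,b+1):0\le b<D_i-1\}& i=j,\\ \{(D_i-1,0)\}& i>j.\end{cases}
$$

Each $E_{j,i}$ is a partial matching. Write $z\to_j z'$ if $(z_i,z'_i)\in E_{j,i}$ for every $i$. This means that $z'=z+1$ and that the carry stops at digit $j$. Every $z<|A|-1$ has such a $j$.

**Parameters.** Let $w$ be an integer with $|A|\le2^w$ that is sufficiently large in terms of $k$. Set

$$N=4w,\qquad t=5w^2,\qquad T=2^{k+2}ktN^2 .$$

Then $NT=O(w^5)$. We call the elements of $[N]$ ***registers***, the elements of $[T]$ ***classes***, and the pairs $\sigma=(u,c)\in[N]\times[T]$ ***sites***. There is a Boolean variable $e(\sigma,\sigma',j,i,b,b')$ for all sites $\sigma,\sigma'$, all $j,i\in[k]$, and all $0\le b,b'<D_i$.

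**Yes-inputs.** A ***pointer*** is an element of $P=[T]\times A$. Let $x\in P^N$, with $x_u=(c_u,a_u)$. The yes-input of $x$ sets to 1 exactly the variables

$$e\big((u,c_u),(v,c_v),j,i,(a_u)_i,(a_v)_i\big),\qquad u,v\in[N],\ \ j,i\in[k].$$

**No-inputs.** A ***table*** $y$ gives each site $\sigma$ an ***instruction*** $(v,j)\in[N]\times[k]$ and a permutation $\pi_i^\sigma$ of the values of each digit $i$. We write $\pi^\sigma$ for the resulting permutation of $A$. The no-input of $y$ sets $e(\sigma,(v,c'),j,i,b,b')$ to 0 exactly when

$$\text{the instruction at }\sigma\text{ is }(v,j)\quad\text{and}\quad\big(\pi_i^\sigma(b),\pi_i^{(v,c')}(b')\big)\notin E_{j,i}.$$

Probabilities over tables refer to the uniform distribution.

**Labels.** Let $\Sigma=[N]\times[k]\times A$. A table $y$ and a pointer $(c,a)$ for register $u$ determine the ***label*** $(v,j,\pi^{(u,c)}(a))\in\Sigma$, where $(v,j)$ is the instruction at $(u,c)$. For $I\subseteq[N]$ and $\xi\in P^I$, let $y(\xi)\in\Sigma^I$ be the resulting labeling of $I$. For fixed $\xi$ and random $y$, it is uniform in $\Sigma^I$.

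**Example.** Take $k=2$ and $D_1=D_2=10$. The label $(v,1,39)$ asserts that this register holds 39 and that register $v$ holds 40. The assertions of all registers cannot hold together, since some register holds a largest value. However, someone who remembers only a few registers can be shown $0,1,2,\dots$ in turn, with forgotten registers being reused.

### 4.2 Depth Lower Bound

We first make the example precise. Let $\lambda$ be a labeling of $I$, with $\lambda(u)=(v_u,j_u,z_u)$. We call $\lambda$ ***$\ell$-good*** if:

1. $z_u\le\ell$ and $z_u\to_{j_u}z_u+1$ for all $u\in I$;
2. the registers $v_u$, for $u\in I$, are distinct;
3. $z_{v_u}=z_u+1$ whenever $u$ and $v_u$ are both in $I$.

A restriction of an $\ell$-good labeling is $\ell$-good.

**Lemma 4.1.** *If $|I|,|J|\le w$ and $0\le\ell\le|A|-3$, then every $\ell$-good labeling of $I$ extends to an $(\ell+1)$-good labeling of $I\cup J$.*

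*Proof.* Let $u\in J\setminus I$. If $u=v_{u'}$ for some $u'\in I$, then $u'$ is unique and we set $z_u=z_{u'}+1$. Otherwise we set $z_u=0$. Since $z_u\le|A|-2$, we can choose $j_u$ to satisfy condition 1. Choose the new registers $v_u$ distinct and outside $I\cup J\cup\{v_{u'}:u'\in I\}$. This excludes at most $3w$ of the $4w$ registers, so it is possible. Conditions 2 and 3 hold by construction. ∎

Next we show that a circuit can learn little about the registers whose pointers it has not fixed. Let $\xi\in P^I$. A nonempty set $X\subseteq P^N$ is ***$\xi$-spread*** if all its members extend $\xi$ and, for every $J\subseteq[N]\setminus I$ and $\eta\in P^J$, at most a $(2/|P|)^{|J|}$ fraction of $X$ extends $\eta$.

**Lemma 4.2.** *Every $X\subseteq P^N$ with $|X|>2^{-w}|P|^N$ has a $\xi$-spread subset, for some $\xi\in P^I$ with $|I|\le w$.*

*Proof.* Choose $\xi\in P^I$ with $I$ maximal such that at least a $(2/|P|)^{|I|}$ fraction of $X$ extends $\xi$. The empty assignment qualifies, so $\xi$ exists. By maximality, the members of $X$ extending $\xi$ form a $\xi$-spread set. Also $|X|(2/|P|)^{|I|}\le|P|^{N-|I|}$, which gives $|I|\le w$. ∎

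**Lemma 4.3.** *Let $X$ be $\xi$-spread with $\xi\in P^I$, and let $Y$ be a set of tables of probability greater than $2^{-t}$. Then there is an $x\in X$ such that every labeling of $[N]\setminus I$ is the restriction of $y(x)$ for some $y\in Y$.*

*Proof.* Call the registers outside $I$ free. Suppose that each $x\in X$ misses some labeling $\lambda^x$ of the free registers. We show that $\Pr[Y]\le2^{-t}$.

Assign each site to one of $t$ groups, independently and uniformly, and let $\chi$ denote this assignment. Draw a random table $y$. For $h\in[t]$, let $B_{x,h}$ be the event that, for every free $u$, the site $(u,c_u)$ is in group $h$ and $y(x)$ gives $u$ the label $\lambda^x(u)$. Its probability is the same for all $x$, with a factor $1/(t|\Sigma|)$ from each free register. Put $Z_h=\sum_{x\in X}\mathbf 1[B_{x,h}]$.

For pointers $p=(c,a)$ and $p'=(c',a')$, define $\omega(p,p')=0$ if $c\ne c'$, and otherwise

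$$\omega(p,p')=tNk\prod_{i:\,a_i=a'_i}D_i\prod_{i:\,a_i\ne a_i'}\frac{D_i}{D_i-1}.$$

Different sites are independent. At one site, a random permutation takes prescribed values at two distinct points with probability at most $1/(D_i(D_i-1))$. Hence

$$\frac{\Pr[B_{x,h}\cap B_{x',h}]}{\Pr[B_{x,h}]\Pr[B_{x',h}]}\le\prod_{u\text{ free}}\big(1+\omega(x_u,x'_u)\big).$$

For each $p$, we have $\sum_{p'}\omega(p,p')=tNk2^k|A|$. Expand the product over subsets $J$ of the free registers, and average over $x'\in X$. By spreadness, the term for $J$ contributes at most

$$\left(\frac{2}{|P|}\cdot tNk2^k|A|\right)^{|J|}=\left(\frac1{2N}\right)^{|J|}.$$

Thus $\mathbb E[Z_h^2]/\mathbb E[Z_h]^2\le(1+\frac1{2N})^N<2$. By Cauchy–Schwarz, $\Pr[Z_h=0]<1/2$.

Let $q_h=\Pr[Z_h=0\mid\chi]$, and fix a $\chi$ for which the average of $q_1,\dots,q_t$ is at most $1/2$. Now $Z_h$ depends only on the table entries at sites of group $h$, so $Z_1,\dots,Z_t$ are independent. They all vanish on $Y$. By the AM–GM inequality, $\Pr[Y]\le\prod_hq_h\le2^{-t}$. ∎

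**Theorem 4.4.** *A monotone circuit of size less than $2^w$ that accepts all yes-inputs and rejects all no-inputs has depth at least $|A|-2$.*

*Proof.* Suppose that the depth is at most $|A|-3$. Discard the nodes that do not feed the output, and list the rest as $g_1,\dots,g_L$ in topological order, with the output last. We write $g(x)$ and $g(y)$ for the value of node $g$ on the corresponding inputs. We remove some exceptional $x$ and $y$, and then walk from the output to a source.

*Removing pointer vectors.* Let $\mathcal X_1=P^N$. Given $\mathcal X_l$, call $\xi\in P^I$ an ***anchor*** of $g_l$ if $|I|\le w$ and $\{x\in\mathcal X_l:g_l(x)=1\}$ has a $\xi$-spread subset. Obtain $\mathcal X_{l+1}$ from $\mathcal X_l$ by removing every $x$ that has $g_l(x)=1$ and extends no anchor of $g_l$.

The set removed at this step has density at most $2^{-w}$. Otherwise Lemma 4.2 would give an anchor that some of its members extend. Hence $\mathcal X_{L+1}\neq\emptyset$, and so the output has an anchor.

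*Removing tables.* For a node $g$, a set $I$ with $|I|\le w$, and $\xi\in P^I$ and $\lambda\in\Sigma^I$, define the ***cell***

$$Y(g,\xi,\lambda)=\{y:g(y)=0,\ y(\xi)=\lambda\}.$$

Start with the set $\mathcal Y$ of all tables. While some cell meets $\mathcal Y$ in a nonempty set of probability at most $2^{-t}$, remove that set from $\mathcal Y$. Each cell is used at most once, and there are fewer than $2^w(1+N|P||\Sigma|)^w$ cells. For large $w$,

$$(1+N|P||\Sigma|)\,|\Sigma|\le2NT(Nk)^2|A|^3\le2^{4w}.$$

The total probability removed is therefore less than $2^{w+4w^2-t}|\Sigma|^{-w}\le|\Sigma|^{-w}$. At the end, every cell that meets $\mathcal Y$ does so in probability greater than $2^{-t}$.

*The walk.* We maintain a triple $(g,\xi,\lambda)$ such that

- $\xi\in P^I$ is an anchor of $g$;
- $\lambda$ is an $\ell$-good labeling of $I$, where $\ell-1$ is the number of OR gates already passed;
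- the cell $Y(g,\xi,\lambda)$ meets $\mathcal Y$.

To start, take an anchor $\xi$ of the output, and use Lemma 4.1 to extend the empty labeling to a 1-good $\lambda$. The output rejects every table, so its cell has probability at least $|\Sigma|^{-w}$ and meets $\mathcal Y$.

Suppose that $g=g_l$ is an AND gate. Take $y\in Y(g,\xi,\lambda)\cap\mathcal Y$, and an input $g_{l'}$ of $g$ with $g_{l'}(y)=0$. Every $x$ accepted by $g$ is accepted by $g_{l'}$, and $\mathcal X_l\subseteq\mathcal X_{l'}$. So $\xi$ is an anchor of $g_{l'}$, and we move to $(g_{l'},\xi,\lambda)$.

Suppose that $g=g_l$ is an OR gate. Apply Lemma 4.3 to a spread set witnessing $\xi$ and to $Y(g,\xi,\lambda)\cap\mathcal Y$, and let $x$ be the resulting vector. Some input $g_{l'}$ of $g$ accepts $x$. Since $x\in\mathcal X_l\subseteq\mathcal X_{l'+1}$, the vector $x$ extends an anchor $\xi'\in P^J$ of $g_{l'}$.

Here $\ell$ is at most the depth, so Lemma 4.1 extends $\lambda$ to an $(\ell+1)$-good labeling $\lambda^+$ of $I\cup J$. By the choice of $x$, there is a $y\in Y(g,\xi,\lambda)\cap\mathcal Y$ for which $y(x)$ agrees with $\lambda^+$ on $J\setminus I$. They also agree on $I$, since $x$ extends $\xi$. As $g(y)=0$, we have $g_{l'}(y)=0$. We move to $(g_{l'},\xi',\lambda^+|_J)$.

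*The source.* The constant 0 has no anchor, and the constant 1 has only empty cells. So the walk ends at a variable $e((u,c),(v,c'),j,i,b,b')$. Every $x$ in a spread set witnessing $\xi$ has class $c$ at register $u$. If $u$ were outside $I$, at most a fraction $2|A|/|P|=2/T<1$ of that set could have this class. Hence $u\in I$, and likewise $v\in I$.

It follows that $\xi_u=(c,a)$ and $\xi_v=(c',a')$, with $a_i=b$ and $a'_i=b'$. A table in the cell sets the variable to 0. This means that $\lambda(u)=(v,j,z_u)$ and $((z_u)_i,(z_v)_i)\notin E_{j,i}$. But $\lambda$ is good, so $z_u\to_jz_v$, a contradiction. ∎

## 5 $(r,s)$ Nucleus Decomposition

We now build a graph $G$ in which some edges are controlled by the variables of Section 4. Yes-inputs will create an $r$-clique of core number at least 3 in a designated set of $r$-cliques, and no-inputs will not.

### 5.1 Graph Construction

Assign each of the $k$ digits a ***color*** in $[r]$. Then $A=A_1\times\dots\times A_r$, where $A_h$ collects the digits of color $h$.

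**The skeleton.** For each site $\sigma$ and each $(v,j)\in[N]\times[k]$, build a tree $\mathcal T(\sigma,v,j)$ as follows.

- Its root is a ***port*** belonging to $\sigma$, and is joined to a ***hub***.
- For each site $\sigma'=(v,c')$, a path of $k$ arcs leads from the hub to a ***fork*** $f(\sigma,\sigma',j)$. The $i$-th arc of this path is a ***switch*** for digit $i$, with variables $e(\sigma,\sigma',j,i,\cdot,\cdot)$.
- The fork $f(\sigma,\sigma',j)$ is joined to two leaves, which are ports belonging to $\sigma'$.

For each site $\sigma$, connect the ports belonging to $\sigma$ in a cycle $C_\sigma$, with one new node between each two consecutive ports. Orient the switches away from their hubs and the other arcs arbitrarily.

The resulting skeleton $K$ has $O((NT)^2)=O(w^{10})$ nodes and arcs, and its ports have degree 3. It is triangle-free, because ports are pairwise nonadjacent, the new cycle nodes are adjacent only to ports, and the trees are disjoint.

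**The template.** Replace each node $q$ of $K$ by a clique $\{q_1,\dots,q_r\}$, in which $q_h$ has color $h$. For each arc $(q,q')$, add the edges $q'_hq_l$ for all $h\le l$. Call an $r$-clique ***rainbow*** if it has one vertex of each color.

Since $K$ is triangle-free, every clique lies over a single arc. Over the arc $(q,q')$, the rainbow cliques are

$$W_h=\{q'_1,\dots,q'_h,q_{h+1},\dots,q_r\},\qquad 0\le h\le r,$$

and the $(r+1)$-cliques are $W_{h-1}\cup W_h$ for $h\in[r]$. There are no larger cliques.

Let $K^*$ be the graph whose nodes are the rainbow cliques and whose edges are these $(r+1)$-cliques. It is $K$ with each arc subdivided into $r$ edges, and we keep the names of the parts of $K$. The $h$-th edge of an arc corresponds to the monochromatic edge $q_hq'_h$. In a switch for a digit of color $h$, we call the $h$-th edge ***active***. All other edges of $K^*$ are ***plain***.

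Finally, for each rainbow clique $W$ that is not a port, add an uncolored ***apex*** adjacent to exactly the vertices of $W$. This completes the template, which has $O(w^{10})$ vertices.

**Example.** For $r=3$, an arc gives the three 4-cliques $q'_1q_1q_2q_3$, $q'_1q'_2q_2q_3$ and $q'_1q'_2q'_3q_3$. They move the triangle $q_1q_2q_3$ to $q'_1q'_2q'_3$ one vertex at a time.

**The graph.** Replace each template vertex $q_h$ by the independent set of all $(q_h,a,\mu)$, with $a\in A_h$ and $\mu\in[3]$. These vertices have color $h$. Apexes remain single vertices. The edges of $G$ are as follows.

- A template edge between different colors, or at an apex, becomes a complete bipartite graph.
- A plain edge $q_hq'_h$ becomes the matching that joins $(q_h,a,\mu)$ to $(q'_h,a,\mu)$.
- An active edge $q_hq'_h$ for digit $i$ joins $(q_h,a,\mu)$ to $(q'_h,a',\mu)$ whenever $a$ and $a'$ agree outside digit $i$. This edge is ***controlled*** by the switch's variable $e(\sigma,\sigma',j,i,a_i,a'_i)$.

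Add a set $Q$ of $s-r-1$ uncolored vertices, each adjacent to all other vertices. For an assignment $e$ to the variables, let $H(e)$ be $G$ without the controlled edges whose variables are 0.

### 5.2 Core Numbers

A rainbow clique of $G$ is a triple $(W,a,\mu)$, with $W$ a node of $K^*$, $a\in A$ and $\mu\in[3]^r$. We call $(W,a)$ its ***state***.

Define a graph $\Gamma(e)$ on the states. A plain edge $WW'$ of $K^*$ joins $(W,a)$ to $(W',a)$. An active edge for digit $i$, directed from $W$ to $W'$, joins $(W,a)$ to $(W',a')$ when $a$ and $a'$ agree outside digit $i$ and the variable for $(a_i,a'_i)$ is 1.

A set $U$ of states is ***supported*** if each port state in $U$ has at least three neighbors in $U$, and each other state in $U$ has at least two.

**Lemma 5.1.** *The clique $(W,a,\mu)$ has core number at least 3 in $H(e)$ if and only if $(W,a)$ lies in a supported set.*

*Proof.* A clique of $G-Q$ projects injectively to a clique of the template, so it has at most $r+1$ vertices. Thus each $s$-clique of $H(e)$ consists of $Q$ and an $(r+1)$-clique, and there are two kinds.

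- The first kind contains an apex and exactly one rainbow clique. Each rainbow clique lies in one of these, except that cliques over ports lie in none.
- The second kind contains exactly two rainbow cliques, which have the same $\mu$. For each $\mu$, these $s$-cliques correspond bijectively to the edges of $\Gamma(e)$.

Given a 3-supported family and a fixed $\mu$, consider the states $(W,a)$ for which $(W,a,\mu)$ lies in a member. By the description above, they form a supported set. This proves one direction.

Conversely, let $U$ be supported. Let $\mathcal F$ consist of the $s$-cliques, for all $\mu$, whose rainbow cliques all have their states in $U$. Every rainbow clique with state in $U$ lies in at least three members of $\mathcal F$. Any other $r$-subset of a member misses some color $h$. Varying $\mu_h$ in that member gives three distinct members containing the subset. So $\mathcal F$ is 3-supported. ∎

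**Lemma 5.2.** *For a yes-input, some supported set contains a port state.*

*Proof.* Let $x_u=(c_u,a_u)$ and $\sigma_u=(u,c_u)$. Let $U$ be the union of the following cycles and paths of $\Gamma(e)$.

1. For each $u$, the cycle $C_{\sigma_u}$ with value $a_u$.
2. For each fork whose leaves belong to some $\sigma_u$, the path from one leaf through the fork to the other leaf, with value $a_u$.
3. For each $u,v,j$, the path from the root of $\mathcal T(\sigma_u,v,j)$ to the fork $f(\sigma_u,\sigma_v,j)$. It starts with value $a_u$, and its $i$-th switch replaces digit $i$ by $(a_v)_i$. The yes-input sets the required variables to 1, and the path ends with value $a_v$.

Each port state in $U$ has two neighbors on its cycle. It has a third by item 2 if it is a leaf, and by item 3 if it is a root. Every other state in $U$ lies on a listed cycle or in the interior of a listed path. For the forks that end the paths of item 3, this follows from item 2. ∎

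**Lemma 5.3.** *For a no-input, no supported set contains a port state.*

*Proof.* Let $y$ be the table, and suppose that a supported set $U$ contains a port state. Among these, choose one with site $\sigma$ and value $a$ that maximizes $\pi^\sigma(a)$.

All edges incident to $C_\sigma$ are plain. So each state on this cycle has exactly as many neighbors as it needs, and $U$ contains the whole cycle with value $a$, together with all its neighbors.

Let $(v,j)$ be the instruction at $\sigma$. Since each $E_{j,i}$ is a partial matching, every edge of $\mathcal T(\sigma,v,j)$ gives a partial matching in $\Gamma(e)$. Start at the root of this tree with value $a$, and step into the tree. At each non-port state, move to a neighbor in $U$ other than the state just left.

Because the edges give matchings, the projection of this walk to the tree never backtracks. It therefore passes through $k$ switches and ends at a leaf, with some site $\sigma'=(v,c')$ and some value $a'$. The variables at these switches are 1, so $\pi^\sigma(a)\to_j\pi^{\sigma'}(a')$. This contradicts the maximality of $\pi^\sigma(a)$. ∎

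With these lemmas we can prove the main bound.

**Theorem 5.4.** *Fix integers $1\le r<s$ and a constant $\gamma\in(0,1]$. Let $n$ be sufficiently large, let $n^\gamma\le\alpha\le n$, and let $n\le S\le2^{\alpha^{1/11}}$. There is a graph $G$ with at most $n$ vertices and arboricity at most $\alpha$, and an $r$-clique $R$ of $G$, such that every monotone circuit of size at most $S$ that decides $R$ in $G$ has depth*

$$\Omega\!\left(\frac{n\alpha^{r-1}}{\log^{10r}S}\right).$$

*The hidden constant depends only on $r$, $s$ and $\gamma$.*

*Proof.* Set $w=\lceil(r+2)\log S\rceil$. Choose a constant $C$ such that the template has at most $Cw^{10}$ vertices whenever $k\le r+\lceil12/\gamma\rceil$, and put $\Lambda=3Cw^{10}+s$.

Let $D$ and $B$ be the largest powers of two that are at most $\alpha/\Lambda$ and $n/\Lambda$, respectively. Since $w=O(\alpha^{1/11})$, we have $B\ge D\ge\alpha^{1/12}$ for large $n$.

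Give each of the colors $2,\dots,r$ one digit of size $D$. Give color 1 at most $\lceil12/\gamma\rceil$ digits, whose sizes are powers of two in $[2,D]$ with product $B$. Then

$$\frac{n\alpha^{r-1}}{(2\Lambda)^r}\le|A|=BD^{r-1}\le n^r\le2^w .$$

The graph $G$ has at most $3Cw^{10}B+s\le n$ vertices. A vertex of color 1 has at most $3D$ neighbors over each template vertex, because a switch changes only one digit. Its degree is thus at most $\Lambda D\le\alpha$. The vertices not of color 1 number at most $\Lambda D\le\alpha$ in total. Ordering color 1 first shows that the arboricity is at most $\alpha$.

Suppose that every rainbow clique over a port is decided by a monotone circuit of size at most $S$ and depth at most $d$. In these circuits, replace each controlled edge by its variable and each other edge by 1. Then take the OR of their outputs. The result has depth at most $d+1$ and size at most $n^rS+1<2^w$.

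By Lemmas 5.1–5.3, this circuit accepts all yes-inputs and rejects all no-inputs. Theorem 4.4 gives $d\ge|A|-3$. Since $|A|\ge\alpha^{1/12}$ and $\Lambda=O(\log^{10}S)$, the bound follows. ∎

## 6 Trading Size for Depth

We finish by showing that extra size does buy a speedup, polynomial in its logarithm. The circuit tries all short continuations of the peeling order at once.

**Theorem 6.1.** *Let $G$ have $n$ vertices and arboricity at most $\alpha$, let $R$ be an $r$-clique of $G$, and let $\tau\ge1$ be an integer. There is a monotone circuit of size $n^{O(\tau)}$ and depth $O(1+n\alpha^{r-1}/\tau)$ that decides $R$ in $G$.*

*Proof.* Let $\mathcal R$ be the set of $r$-cliques of $G$, and let $H$ be the input subgraph. For $\mathcal W\subseteq\mathcal R$, let $\mathrm{live}(R',\mathcal W)$ say that $R'$ lies in at least three $s$-cliques of $H$ whose $r$-subsets are all in $\mathcal W$. This is a monotone DNF of polynomial size in the edges of $H$ and the indicator bits of $\mathcal W$. Define $\Phi(\mathcal W)$ by

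$$[R'\in\Phi(\mathcal W)]=[R'\in\mathcal W]\ \wedge\bigwedge_{\substack{R_1,\dots,R_l=R'\\ l\le\tau}}\ \bigvee_{i=1}^{l}\mathrm{live}\big(R_i,\mathcal W\setminus\{R_1,\dots,R_{i-1}\}\big),$$

where the sequences consist of distinct members of $\mathcal R$. One application of $\Phi$ takes size $n^{O(\tau)}$ and constant depth.

Let $\mathcal W^*$ be the set of $r$-cliques with core number at least 3 in $H$, and suppose that $\mathcal W\supseteq\mathcal W^*$. In any sequence that meets $\mathcal W^*$, the first member of $\mathcal W^*$ is live at its turn. Hence $\Phi(\mathcal W)\supseteq\mathcal W^*$.

If $\mathcal W\ne\mathcal W^*$, then some member of $\mathcal W$ is not live. Otherwise the $s$-cliques of $H$ with all their $r$-subsets in $\mathcal W$ would form a 3-supported family covering $\mathcal W$. Removing non-live members one at a time gives a sequence of length $\min(\tau,|\mathcal W\setminus\mathcal W^*|)$, and $\Phi$ removes all of its members. Starting from $\mathcal R$, we therefore reach $\mathcal W^*$ after $\lceil|\mathcal R|/\tau\rceil$ applications. ∎

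**Discussion.** Theorems 5.4 and 6.1 determine the worst-case monotone depth at polynomial size up to polylogarithmic factors. For $\log^2n\le\log S\le\alpha^{1/11}$, with $\alpha\ge n^\gamma$, they show that it is $n\alpha^{r-1}/(\log S)^{\Theta(1)}$. The dense case in Section 1 follows by taking $\alpha=n$ and $S=2^{n^{\varepsilon/(11r)}}$.

With $\tau=1$, the map $\Phi$ is parallel peeling at threshold 3. Until the algorithm of [19] reaches $\mathcal W^*$, its rounds remove only cliques with count at most 2. Since $\Phi$ is monotone, it reaches $\mathcal W^*$ in no more rounds than that algorithm. If every subgraph of the graph in Theorem 5.4 had at most $\rho$ rounds, we would thus obtain polynomial size and depth $O(\rho)$. Some subgraph therefore has $\rho=\Omega(n\alpha^{r-1}/\log^{10r}n)$, so the bound on $\rho$ in [19] is tight up to polylogarithmic factors for $\alpha\ge n^\gamma$.

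The lower bound also covers monotone computation on integers. Consider a circuit with $M\ge n$ nodes that holds $b$-bit values, in which each gate applies an arbitrary nondecreasing function $\phi$ to two inputs. We can represent a gate $g$ by its threshold bits, using

$$[g\ge\theta]=\bigvee_{\phi(p,q)\ge\theta}[g_1\ge p]\wedge[g_2\ge q].$$

This gives a monotone Boolean circuit of size at most $2^{2b+1}M$ and twice the depth. Within the size range of Theorem 5.4, computing core numbers in this way needs depth $\Omega(n\alpha^{r-1}/(b+\log M)^{10r})$. Such circuits can add, multiply, take minima and maxima, and sort. In particular, they can carry out the $h$-index updates of [18].

## 7 Conclusion

For constant $r<s$ and polynomially large arboricity, the worst-case span of peeling is within polylogarithmic factors of the best that polynomial-size monotone circuits can achieve. A polynomial improvement by a monotone circuit requires size $2^{n^{\Omega(1)}}$. The exact exponent of $\log S$, the case of subpolynomial arboricity, and the power of non-monotone algorithms are not settled here.
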